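# A Uniform Bound on the Number of Switches in Time-optimal Rest-to-rest Control of Differential Drive Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential drive robot with bounded wheel torques can change its velocity in minimum time using two torque switches. When the position is also prescribed, no bound on the number of switches has been known. We prove that, without speed limits, a single bound holds for all rest-to-rest motions. The goals therefore split into finitely many regions, each with a fixed optimal control sequence and analytic switching times. Sufficiently distant goals need at most eight switches, and exactly eight if both end headings are bounded away from the line of travel. We also find the first two terms of the minimum time for distant goals. For arbitrary end velocities we give an explicit bound in terms of the distance rolled by the wheels, and show that no bound is uniform in the end speeds. The best rest-to-rest constant is not determined.

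## 1 Introduction

The time-optimal paths of a differential drive robot are completely known when its wheel speeds are bounded and may jump [2]. Real motors supply bounded torque, so the wheel speeds are states of the system. For this model, Poonawala and Spong [1] constructed a time-optimal synthesis for reaching a desired planar velocity. Their construction rests on the fact that two switches suffice, which leaves finitely many control sequences to compare. It does not control the position.

The same program for the position has been open since Jacobs, Laumond and Rege [3] posed the problem in 1991. Reister and Pin [4] showed that optimal rest-to-rest torques are saturated, and inferred from computations that four switches suffice. Renaud and Fourquet [5] found goals for which this fails. Souères and Boissonnat [6] noted that no bound was known.

The closest work is that of Ruiz [7], who proved that each optimal rest-to-rest control has finitely many switches. He gave a computer-assisted proof that two particular goals need at least six, and numerically found six or eight for distant goals. He left open whether one bound holds for all goals, and what the synthesis looks like far from the start.

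This paper answers the first question, and answers the second for end headings bounded away from the line of travel. As in [3–7], there are no obstacles and no speed limits. The contributions are the following.

1. Any two states, at rest or not, are joined by an optimal bang-bang trajectory with at most $28\lceil 20L\rceil$ switches, where $L$ is its normalized wheel travel (Theorem 1).
2. Optimal rest-to-rest motions over a large distance $D$ have at most eight switches, and eight is attained. Their duration is $2\sqrt D+(c+o(1))D^{-1/6}$, with $c$ an explicit function of the headings (Theorem 2).
3. One constant bounds the number of switches of all optimal rest-to-rest motions, and there is a synthesis with finitely many regions (Theorem 3).

The first result uses second-order variations of switching times, a method due to Agrachev and Gamkrelidze [8]. The second rests on showing that a steering correction which turns the robot away from its line of travel must be the last one, apart from the turns at peak speed and at the goal.

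## 2 Preliminaries

### 2.1 Differential Drive Robot

Let $(x,y)$ be the position, $\theta$ the heading, $v$ the forward speed and $\omega$ the angular velocity. Let $\alpha$ and $\beta$ be the largest angular and linear accelerations. With time unit $\alpha^{-1/2}$ and length unit $\beta/\alpha$, the models of [1, 3–7] become

$$
\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad \dot\theta=\omega,\quad \dot v=\frac{u_1+u_2}{2},\quad \dot\omega=\frac{u_1-u_2}{2},\qquad |u_i|\le1. \tag{1}
$$

Thus $|\dot v|+|\dot\omega|\le1$. The normalized wheel speeds $v_1=v+\omega$ and $v_2=v-\omega$ satisfy $\dot v_i=u_i$. The *travel* over a time interval is

$$
L=\int\max(|v_1|,|v_2|)\,dt=\int(|v|+|\omega|)\,dt .
$$

A control is *bang-bang* if both torques take the values $\pm1$ and change sign finitely often. Each sign change of one torque is a *switch*, so a simultaneous change counts twice. We put $\varepsilon_1=u_1$ and $\varepsilon_2=-u_2$, and name the four phases as in [1].

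| Phase | $(\varepsilon_1,\varepsilon_2)$ | $\dot v$ | $\dot\omega$ |
|---|---|---|---|
| $\beta^+$ | $(+,-)$ | $1$ | $0$ |
| $\beta^-$ | $(-,+)$ | $-1$ | $0$ |
| $\alpha^+$ | $(+,+)$ | $0$ | $1$ |
| $\alpha^-$ | $(-,-)$ | $0$ | $-1$ |

We use three symmetries of (1).

- *Reflection* changes the signs of $y,\theta,\omega$ and exchanges the motors.
- *Time reversal* evaluates $(-x,-y,\theta,v,-\omega)$ at $T-t$. It preserves $\alpha^\pm$ and exchanges $\beta^\pm$.
- *Exchanging front and back* replaces $(v,\theta)$ by $(-v,\theta+\pi)$.

### 2.2 Time-optimal Control

System (1) is controllable: the robot can brake, turn, drive straight, turn and accelerate. Filippov's theorem then gives a time-optimal trajectory between any two states.

Write (1) as $\dot q=F(q,u)$. By the Pontryagin Maximum Principle, an optimal trajectory has a nowhere vanishing adjoint state $\psi$ such that $\dot\psi=-\partial H/\partial q$, where $H=\psi^TF(q,u)$, and the control maximizes $H$ almost everywhere.

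## 3 Problem Statement

We seek the fastest trajectory of (1) between two given states, with headings prescribed modulo $2\pi$. The motion is *rest-to-rest* if $v=\omega=0$ at both ends. Our goal is to bound the number of switches in two situations:

1. the end states are arbitrary and the travel is bounded;
2. the motion is rest-to-rest and the distance is large.

Together these cover all rest-to-rest motions.

## 4 Torque Control between Arbitrary States

### 4.1 Classification of extremals

Let $\psi=(p_x,p_y,p_\theta,P,Q)$, and define the switching functions $\sigma_1=Q+P$ and $\sigma_2=Q-P$. Then

$$
H=v(p_x\cos\theta+p_y\sin\theta)+p_\theta\omega+\tfrac12(\sigma_1\varepsilon_1+\sigma_2\varepsilon_2),
$$

and therefore

$$
\varepsilon_i=\operatorname{sign}\sigma_i\quad\text{wherever }\sigma_i\ne0. \tag{2}
$$

The vector $p=(p_x,p_y)$ is constant.

*Case 1: $p=0$.* The functions $\sigma_i$ are affine with equal slopes, and are not both identically zero. Either each motor switches at most once, or one torque is constantly $1$ or $-1$.

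*Case 2: $p\neq0$.* Scale $\psi$ and rotate the plane so that $p=(1,0)$. Then $\dot p_\theta=\dot y$, and after a translation $p_\theta=y$. The $x$-axis is now the line used in [2, 7]. We have

$$
\dot P=-\cos\theta,\qquad \dot Q=-y. \tag{3}
$$

Define two points on the axle by

$$
(X_1,Y_1)=(x-\sin\theta,\ y+\cos\theta),\qquad (X_2,Y_2)=(x+\sin\theta,\ y-\cos\theta).
$$

The point $(X_i,Y_i)$ has velocity $v_{3-i}(\cos\theta,\sin\theta)$. Hence

$$
\dot\sigma_i=-Y_i,\qquad \ddot\sigma_i=-v_{3-i}\sin\theta. \tag{4}
$$

### 4.2 Switches over a short distance

Call a compact time interval *short* if its travel is at most $1/20$. On such an interval, each of $\theta,X_i,Y_i$ varies by at most $1/20$. The next two lemmas concern Case 2. The convexity argument in the first appears in local form in [7, Lemma 5].

**Lemma 1.** *If one torque is constantly $1$ or $-1$ on a short interval $J$, then the other is bang-bang on $J$ with at most eight switches.*

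*Proof.* Let $u_1$ be the constant torque. Then $v_1$ has at most one zero, and $\theta$ is convex or concave. Since $\theta$ meets at most one multiple of $\pi$, the zero set of $\sin\theta$ is an interval or has at most two points.

Thus $J$ splits into at most four closed pieces, inside each of which either $\ddot\sigma_2\neq0$ or $\sin\theta\equiv0$. On a piece of the first kind, $\sigma_2$ has at most two zeros. On a piece of the second kind $u_2=u_1$, so only its endpoints can be switches. ∎

**Lemma 2.** *Let $J$ be a short interval on which $|\cos\theta|\le1/20$. Suppose that one motor switches at times $t_1<\dots<t_{15}$ in $J$, and that the control is bang-bang on a neighborhood of $[t_1,t_{15}]$. Then the trajectory is not time-optimal.*

*Proof.* By reflection, let the motor be motor 1. Choose $a<t_1$ and $b>t_{15}$ in that neighborhood, with the control constant near $b$.

*Step 1: four blocks.* Since $\sin\theta\ne0$ on $J$, Rolle's theorem and (4) show that any $n$ zeros of $\sigma_i$ in $J$ enclose $n-2$ zeros of $v_{3-i}$. Motor 2 switches between any two zeros of $v_2$. So six switches of motor 1 enclose three switches of motor 2.

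We can therefore choose intervals $B_j=[a_j,b_j]$ with

$$
B_1=[t_1,t_3],\quad B_2\subset(t_3,t_8),\quad B_3=[t_8,t_{10}],\quad B_4\subset(t_{10},t_{15}),
$$

such that motor $i(j)$ switches at both ends of $B_j$ and at an interior point. Here $i(j)=1,2,1,2$ for $j=1,2,3,4$.

Let $g_j=b_j-a_j$ and $i=i(j)$. Both $\dot\sigma_i$ and the 1-Lipschitz function $v_{3-i}$ vanish somewhere in $B_j$. Hence

$$
|\dot\sigma_i(a_j)|+|\dot\sigma_i(b_j)|\le\int_{B_j}|v_{3-i}|\,dt\le g_j^2/2. \tag{5}
$$

*Step 2: first variation.* Shift the eight switches $a_j,b_j$ by a small vector $h\in\mathbb R^8$. The state at time $b$ is a $C^1$ function of $h$. Write $\delta v$ and $\eta$ for the changes in $v$ and $\theta$.

For each $c\in\mathbb R^4$ there is a direction $h(c)$ in which, to first order, $\dot\eta=c_j/g_j$ and $\delta v=\pm\dot\eta$ on $B_j$, and both vanish outside the blocks. The plus sign belongs to motor 1. In this direction both ends of $B_j$ move by $|c_j|/g_j$.

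Let $\mu_j$ be the mean of $X_{i(j)}$ over $B_j$. Integration by parts gives

$$
\eta(b)=\sum c_j,\qquad \delta y(b)=\int(\delta v\sin\theta+\eta\dot x)\,dt=x(b)\sum c_j-\sum\mu_jc_j. \tag{6}
$$

Put $x=0$ at the left end of $J$, and let $S$ be the value of $\sin\theta$ there. Then $|S|>0.99$, and on $J$

$$
|X_1+S|\le\tfrac1{20},\qquad |X_2-S|\le\tfrac1{20}.
$$

In particular $|\mu_3-\mu_4|>1.8$. Moving one switch of motor $i$ changes $v_i(b)$ and not $v_{3-i}(b)$. Together with (6), this shows that $h\mapsto(v_1,v_2,\theta,y)(b)$ has rank four at $0$. Its level set through $0$ is locally a $C^1$ manifold $M$.

For $\kappa=\pm1$, the direction $h(c)$ is tangent to $M$ when

$$
c=(1,\ \kappa,\ -1+e,\ -\kappa-e),\qquad e=-\frac{(\mu_1-\mu_3)+\kappa(\mu_2-\mu_4)}{\mu_3-\mu_4}. \tag{7}
$$

The numerator is at most $1/10$ in absolute value, so $|e|<0.06$.

*Step 3: second variation.* For $h\in M$, using the exact differences $\delta v$ and $\eta$, the change in $x(b)$ is

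$$
\int(\delta v\cos\theta-v\eta\sin\theta)\,dt-\int\left(\delta v\,\eta\sin\theta+\tfrac12\eta^2\dot x\right)dt+O(|h|^3).
$$

The functions $\delta v,\eta,\dot\eta$ vanish at $a$ and $b$. By (3) and integration by parts, the first integral equals $\frac12\sum_i\int\sigma_i\,\delta\varepsilon_i\,dt$. By (2), shifting a switch at time $t$ by $h_l$ contributes $-\frac12|\dot\sigma_i(t)|h_l^2+O(|h_l|^3)$ to it.

Now integrate the term $\eta^2\dot x$ by parts. Along a curve $h=r\,h(c)+o(r)$ in $M$, the change in $x(b)$ is $r^2\mathcal Q+o(r^2)$, where

$$
\mathcal Q=\sum_j\int_{B_j}X_{i(j)}\,\eta\dot\eta\,dt-\sum_jk_jc_j^2 .
$$

Here $\eta$ is the first-order variation, and $0\le k_j\le1/4$ by (5).

For the vector (7), $\eta$ passes through the values $0,\ 1,\ 1+\kappa,\ \kappa+e,\ 0$. If $X_1,X_2$ are replaced by $-S,S$, the first sum becomes $S(2\kappa-2\kappa e-e^2)$. This has the sign of $S\kappa$ and absolute value above $1.8$. The replacement causes an error of at most $\frac1{20}\cdot2\cdot4.12<0.5$. The second sum lies in $[0,1.1]$. Hence $\mathcal Q$ has the sign of $S\kappa$, and both signs occur.

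*Step 4: saving time.* By the implicit function theorem, the shifts for which $(v_1,v_2,\theta,y)$ reaches its original terminal value at a time $b'$ near $b$ are parametrized by a small ball, continuously in $b'$. For $b'=b$, Step 3 shows that the terminal $x$ takes values on both sides of the original $x(b)$. This persists for $b'$ slightly smaller than $b$. By the intermediate value theorem, the original state at time $b$ can be reached at time $b'$. ∎

**Theorem 1.** *Every time-optimal trajectory of (1) on which neither torque is constantly $1$ or $-1$ is bang-bang, with at most $28\lceil20L\rceil$ switches, where $L$ is its travel. This includes all optimal rest-to-rest trajectories. Moreover, any two states are joined by some time-optimal bang-bang trajectory satisfying this bound.*

*Proof.* In Case 1 the first statement is immediate. In Case 2, divide $[0,T]$ into $\lceil20L\rceil$ short intervals $J$.

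If some $Y_i$ has no zero in $J$, then $\sigma_i$ has at most one. Applying Lemma 1 on each side of that zero gives at most 17 switches in $J$.

Otherwise $|Y_1|,|Y_2|\le1/20$ on $J$, so $|\cos\theta|=|Y_1-Y_2|/2\le1/20$. Let $Z$ be the closed set of points at which the zeros in $J$ of $\sigma_1$ or $\sigma_2$ accumulate. We claim that $Z$ is empty.

If zeros of $\sigma_i$ accumulate at $t^*$, then so do zeros of $\dot\sigma_i$ and $v_{3-i}$, and hence zeros of $\sigma_{3-i}$. Thus $\sigma_i=\dot\sigma_i=v_i=0$ on $Z$ for both $i$. An optimal trajectory does not stand still on an interval, so $Z\ne J$.

If $Z$ is nonempty, some component of $J\setminus Z$ has an endpoint $t^*\in Z$. By Lemma 2, this component contains finitely many switches. The control is therefore constant on one side of $t^*$, where (4) gives

$$
\sigma_i(t)\sim-u_{3-i}\sin\theta(t^*)\,(t-t^*)^3/6 .
$$

So $\sigma_1\sigma_2$ has the sign of $u_1u_2=-\varepsilon_1\varepsilon_2$, contradicting (2). This proves the claim.

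The whole control is thus bang-bang, and Lemma 2 allows at most 28 switches in each interval of the second kind. This proves the first statement.

It remains to replace an optimal control with, say, $u_1\equiv\pm1$ by a bang-bang one. An analogous replacement for the velocity problem is made in [1]. Keep $u_1$, the duration and the end states fixed. By weak compactness, we can choose $u_2$ so that it equals $1$ on an initial interval $[0,t_0]$ of maximal length.

If $t_0<T$, apply the Maximum Principle to the problem of maximizing $t_0$. The system is the time-dependent one for $(x,y,\theta,v_2)$, and its initial point lies on the curve generated by $u_2\equiv1$. The adjoint state is nonzero, since otherwise the transversality condition at $t_0$ would make the cost multiplier vanish too. If $p=0$, the switching function of $u_2$ is affine and not identically zero. If $p\ne0$, it satisfies (2) and (4), which is all that the proof of Lemma 1 uses. The new control has at most $1+8\lceil20L\rceil$ switches. ∎

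## 5 Torque Control for Distant Goals

Let the robot start at rest at the origin with heading $\phi_0$, and stop at $(D,0)$ with heading $\phi_1$. Define $2\pi$-periodic functions by

$$
G(\phi)=\tfrac12\phi^2-1+\cos\phi,\qquad f(\phi)=3\,G(\phi)^{1/3},\qquad |\phi|\le\pi .
$$

For $|\phi|\le\pi$ and $m>0$,

$$
\int_0^\infty s\left[1-\cos\big((|\phi|-ms)_+\big)\right]ds=\frac{G(\phi)}{m^2},\qquad \inf_{m>0}\left(2m+\frac{G(\phi)}{m^2}\right)=f(\phi). \tag{8}
$$

We study an arbitrary sequence of optimal trajectories with $D\to\infty$, passing to subsequences as needed. All limits refer to this sequence, and all assertions are for its sufficiently late members. We may assume that the end headings converge. In the lemmas, $\phi_0,\phi_1\in[-\pi,\pi]$ denote their limits.

We write $\vartheta$ for the heading in the present frame, and keep $\theta$ and $y$ for the frame of Section 4.1.

### 5.1 The minimum time

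**Lemma 3.** $T\le2\sqrt D+\big(f(\phi_0)+f(\phi_1)+o(1)\big)D^{-1/6}$.

*Proof.* Fix $m_0,m_1>0$. Given $\gamma\in[-1,1]$, let $\chi=\gamma-\phi_0+o(1)$ be the turn from the initial heading to $\gamma$. Perform it by phases $\alpha^\pm\to\beta^+\to\alpha^\mp$ of durations $k_0,d_0,k_0$, where

$$
k_0=\min(m_0D^{-1/6},|\chi|^{1/2}),\qquad k_0(k_0+d_0)=|\chi|,
$$

and $d_0=0$ if $\chi=0$. This maneuver ends with $v=d_0$ and $\omega=0$. Use a time-reversed maneuver, with parameter $m_1$, to arrive at the goal from heading $\gamma$.

Both displacements are $O(D^{1/3})$ and continuous in $\gamma$. So for some $\gamma=O(D^{-2/3})$, the segment between the two maneuvers has direction $\gamma$. Traverse it by $\beta^+\to\beta^-$, with peak speed $V$.

By (8), maneuver $j$ advances $d_j^2/2-D^{1/3}\big(G(\phi_j)/m_j^2+o(1)\big)$ in direction $\gamma$. The segment has length $V^2-d_0^2/2-d_1^2/2$. Therefore

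$$
V^2=D+D^{1/3}\left(\frac{G(\phi_0)}{m_0^2}+\frac{G(\phi_1)}{m_1^2}+o(1)\right).
$$

The duration is $2V+2k_0+2k_1$. Optimizing over $m_0,m_1$ by (8) proves the lemma. ∎

Put $\tau=T/2$ and $\rho(t)=\min(t,T-t)$. We call $[\tau/2,3\tau/2]$ the *middle half*, and the rest of $[0,T]$ the *outer quarters*.

**Lemma 4.** *After exchanging front and back if necessary, the following hold.*

1. *$\int_0^T|\dot\omega|\,dt=O(\tau^{1/3})$. On the outer quarters, $\int|\dot\omega|\,dt$, $\omega$ and $v-\rho$ are $O(\tau^{-1/3})$.*
2. *$v\ge\rho/2$ on $[1,T-1]$, and $\omega\to0$ uniformly on $[0,T]$.*
3. *Equality holds in Lemma 3.*
4. *For a suitable lift of the heading, $\vartheta(t)-\Phi_0(t/\tau^{1/3})$ and $\vartheta(T-t)-\Phi_1(t/\tau^{1/3})$ tend to zero uniformly on $[0,\tau]$, where*
$$
\Phi_j(s)=\pm\big(|\phi_j|-G(\phi_j)^{1/3}s\big)_+ .
$$

*Proof.* Let $\Delta=\rho-|v|$. On $[0,\tau]$ this function is nondecreasing and 2-Lipschitz, and $\Delta(t)\ge\int_0^t|\dot\omega|$. The time-reversed statements hold on $[\tau,T]$. We have

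$$
\tau^2-D=\int_0^T\Delta\,dt+\int_0^T(|v|-v\cos\vartheta)\,dt. \tag{9}
$$

Both integrands are nonnegative, and the left side is $O(\tau^{2/3})$ by Lemma 3. Monotonicity gives $\Delta=O(\tau^{-1/3})$ on the outer quarters. The Lipschitz bound gives $\Delta(\tau)=O(\tau^{1/3})$.

Hence $|v|\ge\rho/2$ on $[1,T-1]$, and we may take $v$ positive there. This proves item 1 and the first part of item 2. It also gives

$$
\int_0^T\rho\,(1-\cos\vartheta)\,dt=O(\tau^{2/3}). \tag{10}
$$

By (10), the integral of $1-\cos\vartheta$ over the middle half tends to zero. If $|\omega|$ took a fixed value $\delta\in(0,1)$ there, it would stay between $\delta/2$ and $2\delta$ for a time $\delta/2$. This would bound the integral away from zero. Since $\omega(\tau/2)\to0$, we conclude that $\omega\to0$ uniformly. It follows that $\cos\vartheta\to1$ uniformly on the middle half.

On the first quarter, the functions $s\mapsto\vartheta(\tau^{1/3}s)$ are uniformly Lipschitz. By (10) they are uniformly close to $2\pi\mathbb Z$ for large $s$. The same holds at the other end. We can therefore choose a lift such that

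$$
\lim_{R\to\infty}\ \limsup\ \max\{|\vartheta(t)|:\rho(t)\ge R\tau^{1/3}\}=0. \tag{11}
$$

A subsequence of the rescaled functions converges locally uniformly to a function $\Phi_0$ with $\Phi_0(\infty)=0$. Let $m$ be its least Lipschitz constant.

Fix $\delta>0$. By the mean value theorem, within a time $O(\tau^{1/3})$ the quantity $\tau^{1/3}|\omega|$ reaches at least $m-\delta$ and afterwards is at most $\delta$. It starts at zero. From then until $\tau$, we have $\Delta\ge(2m-3\delta)\tau^{-1/3}$.

Also, $\operatorname{dist}(\Phi_0(s),2\pi\mathbb Z)\ge(|\phi_0|-ms)_+$. So the contribution of $[0,\tau]$ to (9), divided by $\tau^{2/3}$, has lower limit at least

$$
2m+\int_0^\infty s(1-\cos\Phi_0)\,ds\ \ge\ 2m+\frac{G(\phi_0)}{m^2}\ \ge\ f(\phi_0).
$$

If $m=0$, then $\phi_0=0$ and the quotient is read as zero. The second half likewise contributes at least $f(\phi_1)$.

Since $\tau^2-D=(\tau-\sqrt D)(\tau+\sqrt D)$, this matches Lemma 3 and proves item 3. The two displayed inequalities are then equalities. This forces $m^3=G(\phi_0)$ and the stated form of $\Phi_0$, and similarly for $\Phi_1$. Item 4 follows from (11). ∎

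### 5.2 The sequence of phases

By Theorem 1 the control is bang-bang. Since $\sigma_1-\sigma_2=2P$, we have $P\ge|Q|$ on $\beta^+$ phases and $P\le-|Q|$ on $\beta^-$ phases. Both kinds occur. If $p$ were zero, the constant $P$ and then the affine function $Q$ would vanish, which is impossible. So we are in Case 2.

Let $s_0=|\phi_0|/G(\phi_0)^{1/3}$, with $s_0=0$ if $\phi_0=0$.

**Lemma 5.**

1. *Item 4 of Lemma 4 holds with $\theta$ in place of $\vartheta$.*
2. *$P$ has a single zero $t_m$, which lies in $[3\tau/4,5\tau/4]$. It is positive before $t_m$ and negative after. In particular $v\ge0$.*
3. *Locally uniformly in $s\ge0$, we have $\tau^{-2/3}y(\tau^{1/3}s)\to-\int_s^\infty r\sin\Phi_0(r)\,dr$. The time-reversed statement also holds.*
4. *$v_{3-i}>0$ between any two switches of motor $i$.*

*Proof.* Write $\theta=\vartheta-\gamma$. By Lemma 4, a $\beta^+$ phase meets $(3\tau/4,\tau)$ and a $\beta^-$ phase meets $(\tau,5\tau/4)$. Hence $P$ has a zero $t_m$ between them, and $|P|\le T$ by (3). So $|Q|\le T$ on all $\beta$ phases.

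The $\alpha$ phases last $O(\tau^{1/3})$ in total. We can thus choose three times in $\beta$ phases of the middle half, at mutual distances at least $\tau/4$. The second divided difference of $Q$ gives a time in the middle half at which $v|\sin\theta|=|\ddot Q|=O(1/\tau)$. Therefore $\sin\gamma\to0$. If $\cos\gamma\to-1$, then $P$ would be strictly increasing on the middle half, contrary to the order of the two phases above. So we may take $\gamma\to0$, proving item 1.

For a fixed large $R$, we now have $\dot P\le-1/2$ wherever $\rho\ge R\tau^{1/3}$. Since $|\dot P|\le1$, it follows that $P\ge\tau/4$ on $[0,R\tau^{1/3}]$, and that $P\le-\tau/4$ on the corresponding final interval. This proves item 2.

For $R>s_0$, apply the mean value theorem to $Q$ between times in $\beta$ phases near $R\tau^{1/3}$ and $2R\tau^{1/3}$. This gives a time between them at which $|y|\le5\tau^{2/3}/R$. Integrate $\dot y=v\sin\theta$ from that time, use Lemma 4, and let $R\to\infty$. This proves item 3.

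Both wheel speeds are positive on $[1,T-1]$. Suppose that motor $i$ switches in $(0,1]$. By item 3 and (4), $\sigma_i=O(\tau^{2/3})$ on $[0,1]$, whereas $\sigma_1-\sigma_2\ge\tau/2$. Hence $u_{3-i}=1$ and $v_{3-i}(t)=t$ there. The final unit interval is symmetric, and item 4 follows. ∎

The motors can switch simultaneously only at $t_m$. If they do, we insert a phase of zero duration and of either sign, so that $\alpha$ and $\beta$ phases alternate. Every transition is then exactly one switch.

An $\alpha$ phase is *interior* if it lies between two $\beta$ phases. Exactly one interior phase, the *central* one, lies between $\beta^+$ and $\beta^-$, and it contains $t_m$. We call the other interior phases *pulses*.

The same motor $i$ switches at both ends of a pulse, so $Y_i$ vanishes inside it. Thus every pulse contains a time at which $y$ has the following value.

| Pulse | between $\beta^+$ phases | between $\beta^-$ phases |
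|---|---|---|
| $\alpha^+$ | $y=\cos\theta$ | $y=-\cos\theta$ |
| $\alpha^-$ | $y=-\cos\theta$ | $y=\cos\theta$ |

Let $I$ be the smallest interval containing all interior phases. Each $\alpha$ phase lasts $o(1)$, because $\omega\to0$. The integral in Lemma 5(3) is nonzero for $s<s_0$. The table therefore shows that

$$
\min I\ge(s_0-o(1))\,\tau^{1/3}, \tag{12}
$$

and similarly at the other end. By Lemma 5(1), $\theta\to0$ uniformly on $I$.

We will use the following rule.

**(S)** *Between consecutive switches of motor $i$ in $I$, the inequality $\varepsilon_i\theta<0$ cannot hold almost everywhere.*

Indeed, $\varepsilon_i\sigma_i$ is nonnegative there and vanishes at both ends. By (4) and Lemma 5(4), the inequality would make it strictly convex.

Call an $\alpha^\pm$ pulse of duration $k$ *forward* if $\pm\theta>0$ and $\pm\omega\ge k/2$ at its right end. Call it *backward* if it is forward after time reversal.

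**Lemma 6.** *Every pulse is forward or backward.*

*Proof.* On an $\alpha^+$ pulse, $\theta$ is a convex parabola. Its maximum is attained at an endpoint at distance at least $k/2$ from the vertex. By (S), that maximum is positive. The case $\alpha^-$ follows by reflection. ∎

**Lemma 7.** *No pulse comes after a forward pulse.*

*Proof.* Suppose that a forward pulse $A_0$, of type $\alpha^+$ say, is followed by another pulse. Let $A_0,A_1,\dots,A_r$ be all the interior phases from $A_0$ on. Let $E_j$ be the $\beta$ phase after $A_j$, and let $\Omega_j$ be the value of $|\omega|$ on $E_j$.

*Step 1: the oscillation grows.* We claim that the $A_j$ alternate in sign, and that on $E_j$ both $\theta$ and $\omega$ have the sign of $A_j$.

Suppose that $A_j$ is $\alpha^+$, that $\theta,\omega>0$ on $E_j$, and that $j<r$. One of the signs $\varepsilon_i$ became negative at the start of $E_j$. By (S), it cannot change back at the end of $E_j$. So $A_{j+1}$ is an $\alpha^-$ phase of positive duration. If $E_j$ has zero duration, this holds by its definition.

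At the end of $A_{j+1}$, one sign becomes positive again. It has been negative since the start of $E_j$ or of $A_{j+1}$. By (S) and the concavity of $\theta$ on $A_{j+1}$, we must have $\theta<0$ and $\omega<0$ at the end of $A_{j+1}$. The claim follows by induction and reflection.

The quantity $\theta+\omega^2/2$ is constant on an $\alpha^-$ phase. Hence

$$
\Omega_{j+1}>\Omega_j,\qquad |A_{j+1}|=\Omega_j+\Omega_{j+1},\qquad |\theta|\le\Omega_{j+1}^2/2\ \text{ on }E_j\cup A_{j+1}. \tag{13}
$$

Since $A_0$ is forward, we also have $|A_0|\le2\Omega_0$, and $|\theta|\le\Omega_1^2/2$ on $A_0$.

*Step 2: $y$ is almost constant on each $A_j$.* Let $V_j$ be the constant speed on $A_j$. The robot has to stop, so $V_j\le\sum_{l\ge j}|E_l|$.

The product $\Omega_l|E_l|$ is the size of the change of $\theta$ on $E_l$. For $l<r$ it is at most $\Omega_{l+1}^2/2\le|A_{l+1}|$. For $l=r$ it is $O(1)$, since $\theta$ is bounded. By (13) and Lemma 4(1),

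$$
V_j\Omega_j\le\sum_{l\ge j}\Omega_l|E_l|=O(\tau^{1/3}). \tag{14}
$$

It follows that $\Omega_j=O(\tau^{-1/3})$ for every $j$. If $A_j$ ends in an outer quarter, this is Lemma 4(1). Otherwise it follows from (14) and $V_j\ge\tau/4$. Therefore

$$
\int_{A_j}|\dot y|\,dt\le V_j\cdot2\Omega_j\cdot\Omega_r^2/2=O(\tau^{-1/3}).
$$

In particular, $y=\pm1+o(1)$ throughout each pulse $A_j$, with the sign given by the table.

*Step 3: $y$ must change across a braking phase.* There are two cases.

If $A_0$ lies between $\beta^-$ phases, then $A_1$ is a pulse. Across $E_0$, the coordinate $y$ goes from $-1+o(1)$ to $1+o(1)$.

If $A_0$ lies between $\beta^+$ phases, then $y=1+o(1)$ on it. Since $y$ is nondecreasing on $E_0$, we have $y\ge1-o(1)$ on $A_1$. By the table, $A_1$ is not a pulse, so it is central. The next pulse is then $A_2$, on which $y=-1+o(1)$.

In either case, after reflection if necessary, we obtain a $\beta^-$ phase $E=[t_1,t_2]\subset I$ on which $\theta$ is positive and increasing, with

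$$
Y_2(t_1)\le-2+o(1),\qquad Y_2(t_2)=o(1).
$$

It is followed by an $\alpha^-$ pulse. Thus $\sigma_2\ge0$ on $E$ and $\sigma_2(t_2)=0$.

*Step 4: contradiction.* Put $d=t_2-t_1>0$ and $w=\dot Y_2=v_1\sin\theta$. Then $\int_Ew\,dt\ge2-o(1)$.

The function $v_1$ is affine and decreasing on $E$, and is nonnegative at $t_2$ by Lemma 5(4). The centroid of the density $v_1$ on $E$ is therefore at least $d/3$ from $t_1$. Multiplying a density by the positive increasing function $\sin\theta$ cannot move its centroid to the left. Taylor's formula and (4) now give

$$
0\le\sigma_2(t_1)=d\,Y_2(t_2)-\int_E(t-t_1)\,w\,dt\le d\left(o(1)-\tfrac23\right)<0 .
$$

This is a contradiction. ∎

**Theorem 2.** *Consider the rest-to-rest problem with distance $D$ and end headings $\phi_0,\phi_1$, measured from the direction of the goal.*

1. *There is an absolute constant $D_0$ such that, for $D\ge D_0$, every optimal trajectory has at most eight switches.*
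2. *For each $\delta>0$ there is $D_\delta$ with the following property. If $D\ge D_\delta$ and $|\sin\phi_0|,|\sin\phi_1|\ge\delta$, then every optimal trajectory has exactly eight switches. Up to exchanging front and back, its phases are*
$$
\alpha\to\beta^+\to\alpha\to\beta^+\to\alpha\to\beta^-\to\alpha\to\beta^-\to\alpha ,
$$
*where only the central phase may have zero duration.*
3. *As $D\to\infty$, uniformly in the headings,*
$$
T=2\sqrt D+D^{-1/6}\Big(\min\big\{f(\phi_0)+f(\phi_1),\ f(\phi_0+\pi)+f(\phi_1+\pi)\big\}+o(1)\Big).
$$

*Proof.* It suffices to verify each statement along a subsequence of an arbitrary sequence with $D\to\infty$.

By Lemma 7, a forward pulse is the last pulse. By time reversal, a backward pulse is the first. Lemma 6 therefore allows at most two pulses. There are then at most three interior $\alpha$ phases, four $\beta$ phases and two further $\alpha$ phases at the ends. This proves item 1.

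Under the assumption of item 2, we have $s_0>0$. The heading changes before time $s_0\tau^{1/3}/2$, so an $\alpha$ phase starts before that time. By (12) it is not interior, so it is the first phase.

If no pulse preceded the central phase, $\omega$ would be constant from time $o(1)$ to $t_m-o(1)$. Then $\Phi_0$ would be affine, which it is not. The same arguments apply at the other end, proving item 2.

Item 3 follows from Lemma 3, applied to both choices of front, and Lemma 4(3). ∎

## 6 Finite Synthesis

We now fix the start and combine the two bounds.

**Theorem 3.** *There is an absolute constant $N$ such that every time-optimal rest-to-rest trajectory of (1) is bang-bang with at most $N$ switches.*

*Moreover, the set $\mathbb R^2\times[-\pi,\pi]$ of goals has a finite partition into connected real-analytic submanifolds with the following property. On each of them, an optimal control can be chosen with a fixed sequence of phases, whose durations are analytic functions of the goal.*

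*Proof.* For $D\ge D_0$, use Theorem 2. For $D\le D_0$, turning, driving and turning with intermediate stops gives $T\le2\sqrt{D_0}+4\sqrt\pi$. Since $|v_i|\le\rho$, we have $L\le T^2/4$. By Theorem 1, we may take

$$
N=28\left\lceil20\big(\sqrt{D_0}+2\sqrt\pi\big)^2\right\rceil .
$$

For the second statement we use the structure $\mathbb R_{\mathrm{an}}$. Its definable sets are those given by first-order formulas in polynomials and in analytic functions restricted to compact boxes. Two facts are needed [9]. A definable family of nonempty sets has a definable selection. A definable map is analytic on each cell of some finite partition of its domain into analytic cells.

The range of the heading along optimal rest-to-rest trajectories has uniformly bounded length. For bounded $D$ this follows from the bound on $L$, and for $D\to\infty$ it follows from Lemma 4(4).

On a phase of duration $t$ starting from $(\theta,v,\omega)$, the displacement in complex notation is

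$$
t\int_0^1(v+\dot v\,tr)\exp\Big(\mathrm i\big(\theta+\omega t\,r+\tfrac12\dot\omega t^2r^2\big)\Big)\,dr .
$$

The quadratic polynomial in the exponent is uniformly bounded on $[0,1]$, so its coefficients lie in a fixed compact box. Subject to this restriction, the displacement is a definable function, even though $v$ and $t$ are unbounded.

Consider the controls with at most $N+1$ phases that obey this restriction and stop at a given goal. They form a definable family containing every optimal control. The members of least duration form a definable subfamily, and the two facts apply to it. ∎

**Remark.** Theorem 2 shows that any valid $N$ is at least eight. Some restriction on the end velocities is necessary in Theorem 3, as shown in the appendix.

## 7 Conclusion

The rest-to-rest problem for a torque-limited differential drive robot has a finite sufficient family of control sequences, as the velocity problem of [1] does. For distant goals the sharp number of switches is eight.

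We have not computed $D_0$, so the constant $N$ and the regions of Theorem 3 are not explicit. Theorem 2 and the computations in [7] suggest that eight switches suffice at every distance. This remains unproved, and is now a question about a compact set of goals.

## Appendix A. Goal states with large speed

By [1], the velocity of a robot moving straight can be turned through any angle in minimum time with two switches. Prescribing the final position as well removes every such bound. The mechanism is Fuller's chattering [10], which Sussmann [11] found for a constant-speed vehicle with bounded angular acceleration.

**Proposition.** *Fix $\phi\in(0,\pi]$. The least number of switches of an optimal trajectory from $(x,y,\theta,v,\omega)=(0,0,\phi,V,0)$ to $(V^{3/2},0,0,V,0)$ tends to infinity with $V$.*

*Proof.* Let $J^*$ be the infimum of $\int_0^\infty(1-\cos\theta)\,dt$ over functions with $\theta(0)=\phi$, $\dot\theta(0)=0$ and $|\ddot\theta|\le1$ that eventually equal a multiple of $2\pi$.

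Given $\delta>0$, follow such a function of cost at most $J^*+\delta$, at speed $V$, until it becomes constant. The displacement is $O(V)$. Then turn through an angle $O(V^{-1/2})$, drive straight by $\beta^+\to\beta^-$, and turn back. The angle is chosen as in Lemma 3, so that the goal is reached. The duration $\bar T$ is $O(\sqrt V)$ and satisfies

$$
V^{3/2}\ge V\bar T+\bar T^2/4-V\big(J^*+\delta+o(1)\big).
$$

An optimal trajectory has $T\le\bar T$ and $|v-V|\le\min(t,T-t)$. Therefore

$$
V^{3/2}\le VT+T^2/4-(V-T)\int_0^T(1-\cos\theta)\,dt .
$$

It follows that $T\to\infty$ and $\limsup\int_0^T(1-\cos\theta)\,dt\le J^*$.

Suppose that the number of switches stays bounded along a sequence. A subsequence of the headings converges locally uniformly to a function $\theta$ of cost at most $J^*$. Its second derivative takes values in $\{0,\pm1\}$ and changes finitely often. Finite cost forces $\theta$ to equal some $2\pi k$ from a first time $t_1>0$ on. So $\theta$ is a minimizer, and $\theta-2\pi k=\pm(t_1-t)^2/2$ just before $t_1$.

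The Maximum Principle on $[0,t_1+1]$ gives $\lambda\ge0$ and a function $Q$, not both zero, with $\ddot Q=-\lambda\sin\theta$ and $\ddot\theta=\operatorname{sign}Q$ wherever $Q\ne0$. Since $\ddot\theta=0$ after $t_1$, we have $Q\equiv0$ there, and hence $\lambda>0$. Integrating backward from $t_1$ shows that $Q$ and $\ddot\theta$ have opposite signs just before $t_1$. This is a contradiction. ∎
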